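# The Cost of Travel in Reward Machines: Minimax Regret under the RM-Restricted Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning with reward machines when the RM-restricted diameter is at most $D$ and the diameter of the cross-product process is at most $H\ge D^2$. Consider a known machine with $Q$ states, in an environment with $O$ observations, $A$ actions and transitions of bounded support. We show that the minimax regret after $T\ge D^4OA$ steps is, up to logarithmic factors and the trivial cap $T$,
$$H+D\sqrt{OAT}+\min\Big\{H\cdot OA,\;\; DQ,\;\; (D^2OA)^{1/3}T^{2/3}\Big\}.$$
The last term is the cost of travelling through the machine, and each of its three branches can dominate the regret. The lower bound uses deterministic machines. The middle branch is attained by a new algorithm that tours the machine. For unknown probabilistic machines, the same algorithm has a regret bound in which the cross-product diameter does not appear.

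## 1 Introduction

Many tasks in reinforcement learning reward a sequence of events: a parcel must be collected before it can be delivered. A reward machine (RM) records progress through such a task in a finite automaton (Toro Icarte et al., 2022), whose transitions may be random (Dohmen et al., 2022). Attached to a Markov decision process (MDP), it forms an MDPRM. An MDPRM is equivalent to an ordinary MDP on pairs of machine states and observations, called the cross-product. It has far fewer unknowns than a generic MDP of that size, because all machine states share the same environment.

Bourel et al. (2024) turn this sharing into regret bounds. For known deterministic machines, their leading term depends on the *RM-restricted diameter*, which only measures travel times between neighbouring machine states. These bounds do not involve the size of the machine, but they keep additive terms in the cross-product diameter $D^\times$. For probabilistic machines, $D^\times$ remains in the leading term, and its replacement is left open.

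In this paper, we determine how far the replacement of $D^\times$ by the RM-restricted diameter can be pushed.

### 1.1 Contributions

Let $D$ and $H$ bound the RM-restricted and cross-product diameters, and define
$$\Psi:=\min\Big\{T,\;\;H+D\sqrt{OAT}+\min\big\{H\cdot OA,\;DQ,\;(D^2OA)^{1/3}T^{2/3}\big\}\Big\}.\tag{1}$$
We prove a regret lower bound of order $\Psi$ for known deterministic machines (Theorem 3), and we match it for all known machines (Corollary 2).

The inner minimum reflects three ways to test actions whose benefits lie in distant parts of the machine. The learner can travel to whichever part looks best, paying $H$ for each observation-action pair. It can visit all parts in a tour of length $DQ$. Or it can test the actions where it stands, without reward, and travel once at the end. In the worst case, no strategy beats the best of these three by more than logarithmic factors.

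This has three consequences for the results of Bourel et al. (2024).

- A $\sqrt T$ bound that is independent of $Q$ must in general pay for travel. In particular, a term of order $D^\times OA$, which their analysis treats as lower order, cannot simply be dropped.
- Even with a known machine and fixed diameter bounds, the minimax regret grows linearly in $Q$ over a polynomially long range.
- For unknown probabilistic machines, $D^\times$ can be removed from every term (Corollary 1).

The main algorithmic ingredient is a multiscale shuffling schedule. It collects the samples prescribed by an occupancy measure with overhead only $\widetilde{\mathcal O}(D\sqrt{OAT}+DQ)$, however slowly the corresponding policy mixes.

Our upper bounds hold in expectation. The algorithms take $T$, $D$ and bounds on the support sizes as input. The match with the lower bound requires bounded supports and $T\ge D^4OA$.

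### 1.2 Related Work

The RM-restricted diameter is due to Bourel et al. (2023, 2024). Their lower bound $\Omega(\sqrt{D^\times OAT})$ uses instances in which the two diameters are comparable, so it does not address our regime. Lin and Zhang (2024) obtain near-optimal regret for known probabilistic machines in the episodic setting, where the process is regularly reset.

Related local quantities are the local diameter (Bourel et al., 2020) and the factored diameter (Talebi et al., 2021). The bounds in both papers retain the global diameter. For tabular MDPs, Boone and Zhang (2024) match the lower bound of Jaksch et al. (2010). Zamir et al. (2026) give variance-dependent bounds with an additive term proportional to the bias span times the number of state-action pairs, and show that its dependence on the span and on $A$ is necessary. Applied to the cross-product, these tabular bounds pay $\sqrt Q$ in the leading term.

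Travel costs are well studied for bandits. Zhang et al. (2022) analyse optimism on a graph. Simchi-Levi and Xu (2019) and Chen and Al Kontar (2024) combine elimination with travelling-salesman routes, and we borrow this idea. In our setting, however, the objects being tested are policies that themselves move the learner, randomly and by unknown laws. The exponent $2/3$ for costly information is familiar from partial monitoring (Cesa-Bianchi et al., 2006).

We also use R-max exploration (Brafman and Tennenholtz, 2002), the analysis of nearest-neighbour tours (Rosenkrantz et al., 1977), elimination with optimal designs (Lattimore and Szepesvári, 2020), rollout policies (Bertsekas et al., 1997) and potential-based shaping (Ng et al., 1999). Sorting states along a curve before resampling them is used in particle methods (Gerber and Chopin, 2015). We have not seen the multiscale schedule of Section 3.4 elsewhere.

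### 1.3 Organization

Section 2 defines the problem, and Section 3 describes the algorithms. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 MDPRMs

An MDPRM has finite sets $\mathcal O,\mathcal A,\mathcal Q$ of observations, actions and machine states, of sizes $O\ge2$, $A$ and $Q$. The learner sees the state $s=(q,o)\in\mathcal S:=\mathcal Q\times\mathcal O$ and plays an action $a$. This produces the label $\sigma=L(o,a)$ and a reward in $[0,1]$, whose mean $r(s,a)$ depends only on $(q,\sigma)$. Then $o'\sim P(\cdot|o,a)$ and $q'\sim\tau(\cdot|q,\sigma)$ are drawn independently. Labels outside a known set $\mathcal E_q\subseteq L(\mathcal O\times\mathcal A)$ leave $q$ unchanged.

We write $p(s'|s,a)$ for the resulting cross-product kernel and $pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$. As in Bourel et al. (2024), the cross-product is communicating, and $L$ and $r$ are known.

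The unknown distributions are called *rows*. If the machine is known, the rows are indexed by the pairs $(o,a)$. If it is unknown, they also include the pairs $(q,\sigma)$ with $\sigma\in\mathcal E_q$. Playing $(s,a)$ *uses* one or two rows, and we write $z\in(s,a)$ if it uses row $z$. Let $n$ be the number of rows, let $K_z$ be a known bound on the support size of row $z$, and put $N:=\sum_zK_z$.

### 2.2 Diameters and Regret

Let $\theta(s,s')$ be the least expected time needed to reach $s'$ from $s$, so that $D^\times=\max\theta$. For $s=(q,o)$, let $\mathcal B_s$ be the set of $q'$ such that $\tau(q'|q,L(o,a))>0$ for some $a$. The RM-restricted diameter at $s$ is
$$D_s:=\max\{\theta(s_1,s_2):s_1,s_2\in\mathcal B_s\times\mathcal O\}.$$
Throughout, $D$ is an integer with $D\ge\max_sD_s$.

Let $G$ be the undirected graph on $\mathcal Q$ that joins $q$ to $q'$ whenever $q'\in\mathcal B_{(q,o)}$ for some $o$. This graph is connected.

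**Lemma 1.** *We have $\theta\le D$ on every set $\{q\}\times\mathcal O$, and $\theta\le3D$ on $\{q,q'\}\times\mathcal O$ for every edge $\{q,q'\}$ of $G$. In particular, $D^\times\le3DQ$.*

With $g^\star$ the optimal gain, the regret is $\mathfrak R(T):=Tg^\star-\sum_{t\le T}r_t$. We assume $T\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3 Learning Algorithms for MDPRMs

### 3.1 Confidence Bounds

Put $\iota:=\lceil2\log(2T)\rceil$. Given sample sizes $m(z)\ge1$, estimate each row by the empirical law of its first $m(z)$ outcomes, and let $\hat p$ be the resulting kernel. A row estimate is *accurate* if its total variation error is at most $\sqrt{K_z\iota/m(z)}$.

Both $p(\cdot|s,a)$ and $\hat p(\cdot|s,a)$ are supported on $\mathcal B_s\times\mathcal O$, and total variation is subadditive over products. Hence, if the estimates are accurate and $f$ varies by at most $2D$ on $\mathcal B_s\times\mathcal O$, then
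$$|(\hat p-p)f(s,a)|\le b(s,a):=2D\sum_{z\in(s,a)}\sqrt{K_z\iota/m(z)}.\tag{2}$$
The constructions below are well defined when the estimates are accurate. If one is undefined, the algorithm acts arbitrarily.

### 3.2 Warm-Up and Fares

The warm-up collects $m_0(z):=64D^2K_z\iota$ outcomes of each row. This defines $\hat p_0$ and $b_0$, with $b_0\le1/2$.

The warm-up proceeds in *legs*. Let $U$ be the set of states in which some action uses a row that still lacks samples. The learner follows a policy that minimises the expected hitting time of $U$ under $\hat p_0$, which involves only completed rows. On reaching $U$, it plays such an action.

After the warm-up, let $\hat\theta$ denote the least expected hitting times under $\hat p_0$, and define the *fare* $d:=\frac32\hat\theta$. It satisfies the triangle inequality. To *travel* to $s'$ means to follow the policy attaining $\hat\theta(\cdot,s')$ until $s'$ is reached.

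**Lemma 2.** *(i) The expected number of steps until the warm-up ends or produces an inaccurate estimate is $\lesssim D^3N\iota+DQ\log(2Q)$.*

*(ii) If $\hat p_0$ is accurate, then travelling from $s$ to $s'$ takes at most $d(s,s')$ steps in expectation, and $\theta\le d\le2\theta$.*

Call $h:\mathcal S\to\mathbb R$ *Lipschitz* if $h(s')-h(s)\le d(s,s')$ for all $s,s'$. By Lemma 2, inequality (2) applies to Lipschitz functions and their negatives.

### 3.3 Flows and Plans

A *flow* is a probability distribution $\mu$ on $\mathcal S\times\mathcal A$. We write $\mu(z)$ for the probability that a pair drawn from $\mu$ uses row $z$, so that $\sum_z\mu(z)\le2$.

Let $W(\mu)$ be the minimum of $\mathbb E\,d(x,s)$ over all couplings in which $x$ has the next-state law $\mu p$ and $s$ has the state marginal of $\mu$. A flow is *stationary* if these two laws agree. By Kantorovich duality, the reward net of fares is
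$$\Gamma(\mu):=\langle\mu,r\rangle-W(\mu)=\min_{h\text{ Lipschitz}}\sum_{s,a}\mu(s,a)\big(r(s,a)+ph(s,a)-h(s)\big).\tag{3}$$
Replacing $p$ by $\hat p$ defines $\hat W$ and $\hat\Gamma$. Both $\Gamma$ and $\hat\Gamma$ are concave.

A *plan* is a finite sequence of randomised rules, one for each *round*. The rule of round $i$ maps the current state $x_i$ to a pair $(s_i,a_i)$. The learner travels to $s_i$, plays $a_i$ and arrives at $x_{i+1}$. Let $u(z)$ be the number of rounds whose pair uses $z$. For a given penalty $F$, the *cost* is
$$\sum_i\big(d(x_i,s_i)-r(s_i,a_i)\big)+F(u).$$

Consider running the plan under $\hat p$ from round $i$, state $x$ and counts $u$. Let $U_i(x,u)$ be the expected remaining cost, with $b(s_j,a_j)$ added in each round $j\ge i$. The *rollout* of the plan chooses in round $i$ a minimiser of
$$V_i(x,u):=\min_{s,a}\Big\{d(x,s)-r(s,a)+b(s,a)+\hat p\,U_{i+1}(\cdot,u+e_{s,a})(s,a)\Big\},\tag{4}$$
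where $e_{s,a}$ is the indicator vector of the rows used by $(s,a)$.

**Lemma 3.** *If $\hat p_0$ and $\hat p$ are accurate, then the expected cost of the rollout in the true MDPRM is at most $U_1(x_1,0)$.*

Our penalties are sums over rows. Each $U_i$ is then a sum of functions of $(x,u(z))$, which can be computed by dynamic programs of polynomial size.

### 3.4 Touring a Flow

Given a flow $\mu$ and a length $t\ge512$, we want to use each row $z$ at least $1+t\mu(z)$ times. A single long trajectory that follows $\mu$ may miss most of its support. Independent restarts would cure this, but each costs up to $D^\times$. We instead combine frequent short moves with rare long ones.

**Shuffles.** Join $q$ and $q'$ if $d\le6D$ on $\{q,q'\}\times\mathcal O$. By Lemmas 1 and 2, this graph contains $G$. Fix a closed walk of length $2(Q-1)$ around one of its spanning trees. Sort $\mathcal S$ by the time at which the walk first visits the machine state. In this order, give the states consecutive subintervals of $[0,1)$ whose lengths are their probabilities under $\mu$.

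To *$k$-shuffle* a state, cut $[0,1)$ into $k$ equal cells. Draw a uniform point in the subinterval of the state, and note its cell. Then draw a fresh uniform point in that cell, and return the state that owns it.

**The reference plan.** Let $J:=\lceil8\log_2^2(2t)\rceil$. Let $\lambda=2^\kappa$ be the least power of two with $J\lambda\ge2t$, and let $\ell\ge1$ be the least power of two with $\ell^2\ge\lambda/n$. The plan consists of $J$ *laps*, each with rounds $i=0,\dots,\lambda-1$.

- In round $0$, draw $s$ afresh from the state marginal of $\mu$.
- In round $i\ge1$, draw $s$ given the current state from a coupling that attains $\hat W(\mu)$. Let $2^j$ be the largest power of two dividing $i$. If $2^j\ge\ell$, apply a $(\lambda/2^j)$-shuffle to $s$.
- In every round, draw $a\sim\mu(\cdot|s)$.

On states of probability zero, these rules are extended arbitrarily.

**The procedure $\mathtt{Tour}(\mu,t)$.** First execute the rollout of the reference plan with the penalty
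$$F(u):=7D\sum_z\big(t\mu(z)-u(z)\big)_+.$$
Then *top up*. Go once around the closed walk, and at each machine state travel to and play pairs that use rows still short of their target $1+t\mu(z)$.

**Lemma 4.** *Suppose that $\hat p_0$ and $\hat p$ are accurate, that $\hat\Gamma(\mu)\ge g^\star-3\varepsilon$, and that $\langle\mu,b\rangle\le\varepsilon$. Then $\mathtt{Tour}(\mu,t)$ has between $2t$ and $4t$ rounds. If $Z$ is the number of steps spent travelling or topping up, then*
$$\mathbb E\Big[Z+\sum_{\text{rounds }i}\big(g^\star-r(s_i,a_i)\big)\Big]\lesssim\varepsilon t+D\sqrt{nt}\,\log t+D(n+Q)\log^3t.$$

### 3.5 From Tours to Algorithms

Put $T_k:=32\cdot4^kD^2N\iota$ and $\varepsilon_k:=2^{-k-1}=\sqrt{8D^2N\iota/T_k}$.

**Tour-RM.** Run the warm-up, and let $\Pi_0$ be the set of all flows. Phase $k=1,2,\dots$ has four steps.

1. Set $\Pi_k:=\{\mu\in\Pi_{k-1}:\hat\Gamma_{k-1}(\mu)\ge\max_{\Pi_{k-1}}\hat\Gamma_{k-1}-2\varepsilon_{k-1}\}$. This set is compact and convex.
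2. Choose $\mu_k\in\Pi_k$ maximising $\sum_zK_z\log(1+T_k\mu(z))$.
3. Run $\mathtt{Tour}(\mu_k,T_k)$ using $\hat p_{k-1}$ and $b_{k-1}$.
4. Set $m_k(z):=\max\{m_0(z),\lceil1+T_k\mu_k(z)\rceil\}$, which defines $\hat p_k$, $b_k$ and $\hat\Gamma_k$.

The other two algorithms are for known machines.

**Commit-RM.** First ignore the task and run Tour-RM with a one-state machine and zero rewards. Stop after the first phase $k$ with $T_k\ge(D^2N)^{1/3}T^{2/3}$. Then combine the estimates with the true machine, and compute the fares on $\mathcal S$ from the warm-up samples. Finally, execute the $T$-round plan that minimises $U_1$, with $F=0$, kernel $\hat p_k$ and bonus $b_k$.

**Opt-RM.** This is the optimistic method of Bourel et al. (2023) with a span constraint in the style of Bartlett and Tewari (2009). It needs a bound $H\ge D^\times$.

At the start of an episode, let $m(z)$ be the number of past uses of $z$. An unused row gets $m(z)=1$ and an arbitrary estimate. Maximise $g$ over pairs $(g,h)$ such that $0\le h\le H$, the function $h$ varies by at most $D$ on each $\mathcal B_s\times\mathcal O$, and
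$$g+h(s)\le\max_a\,(r+b+\hat ph)(s,a)\qquad\text{for all }s.$$
Play the maximising actions until some row $z$ has been used $m(z)$ times within the episode.

## 4 Theoretical Regret Guarantees

### 4.1 Regret Bounds

**Theorem 1.** *Whether the machine is known or unknown, deterministic or probabilistic, Tour-RM satisfies*
$$\mathbb E\,\mathfrak R(T)\lesssim D\sqrt{NT}\,\log T+(DQ+D^3N)\log^4T.$$

If the machine is unknown and $Q\ge2$, the communicating assumption makes every $\mathcal E_q$ nonempty. Thus $Q\le N$, and the term $DQ$ is absorbed.

**Corollary 1.** *For an unknown probabilistic machine, with $N=\sum_{o,a}K_{o,a}+\sum_{q,\sigma\in\mathcal E_q}K_{q,\sigma}$, Tour-RM satisfies*
$$\mathbb E\,\mathfrak R(T)\lesssim D\sqrt{NT}\,\log T+D^3N\log^4T.$$

For known machines, $Q$ may be much larger than $N$. The next two bounds do not depend on it.

**Theorem 2.** *If the machine is known, then*

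*(i) Opt-RM satisfies $\mathbb E\,\mathfrak R(T)\lesssim D\sqrt{NT\log T}+H\cdot OA\log T$;*

*(ii) Commit-RM satisfies $\mathbb E\,\mathfrak R(T)\lesssim D^\times+(D^2N)^{1/3}T^{2/3}\log T+D^3N\log^4T$.*

### 4.2 Discussion

Ignoring logarithms, Theorem 2 of Bourel et al. (2024) gives $D^\times\sqrt{NT}+D^\times Q^2O^2AE$, where $E=\max_q|\mathcal E_q|$. Corollary 1 replaces $D^\times$ by $D$ in the first term, which gains a factor of order $Q$ on their cyclic example. It also removes $D^\times$ from the second term. This answers their question about probabilistic machines in terms of $\max_sD_s$. Their algorithms, unlike ours, need no prior bounds on diameters or supports.

Theorem 2(i) is essentially what their analysis gives in expectation. We include it to keep the minimax statement self-contained.

## 5 Regret Lower Bound

Let $\mathfrak M_K$ be the class of MDPRMs with a known machine, at most $O$ observations, $A$ actions and $Q$ machine states, $\max_sD_s\le D$, $D^\times\le H$, and rows of support size at most $K$. We assume
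$$O\ge5,\qquad A\ge16,\qquad D\ge60\log_2O,\qquad D^2\le H\le DQ.\tag{5}$$
By Lemma 1, the condition $H\le DQ$ is no restriction up to a constant. The condition $H\ge D^2$ describes the range in which $D\sqrt{OAT}$ is at most $\sqrt{HOAT}$.

**Theorem 3.** *Under (5), for every $T$ and every algorithm, some MDPRM in $\mathfrak M_2$ with a deterministic machine satisfies $\mathbb E\,\mathfrak R(T)\gtrsim\Psi$.*

The machine in the proof is a star with long rays, and the environment contains about $OA$ coins. Every coin can be tossed anywhere, but it is profitable only near the end of its own ray. There, each toss moves the machine by one edge, which otherwise takes about $D$ steps to cross. A bias $\beta$ is therefore worth about $D\beta$ per step. To find a biased coin, the learner must either visit many rays or toss many coins where they do not pay.

When $T\ge D^4OA$, we have $D^3OA\le D\sqrt{OAT}$. Choosing the best of the three algorithms, with $N\le KOA$, gives the main result.

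**Corollary 2.** *Under (5), for $K\ge2$ and $T\ge D^4OA$,*
$$\Psi\;\lesssim\;\inf_{\text{algorithms}}\;\sup_{M\in\mathfrak M_K}\mathbb E\,\mathfrak R(T)\;\lesssim\;K\,\Psi\log^4T.$$

Each branch of (1) can exceed $H+D\sqrt{OAT}$ by a polynomial factor. The following examples have constant $O$ and $D$, and $A=H$.

| $T$ | $Q$ | $\sqrt{AT}$ | $\Psi$ | Attained by |
|---|---|---|---|---|
| $H^{11/4}$ | $H^3$ | $H^{15/8}$ | $H^2$ | Opt-RM |
| $H^{9/4}$ | $H^{7/4}$ | $H^{13/8}$ | $H^{7/4}$ | Tour-RM |
| $H^{9/4}$ | $H^3$ | $H^{13/8}$ | $H^{11/6}$ | Commit-RM |

The travel term can also exceed $D^\times\sqrt T$. Take $O=5$, $D=140$, $A=H^2$, $Q=H^3$ and $T=\lceil H^{7/2}\rceil$. Then $\Psi\asymp H^3$, whereas the expressions displayed in Theorems 3 and 4 of Bourel et al. (2024), with $\delta=1/T$, are $\lesssim H^{11/4}\sqrt{\log H}$. Hence no algorithm attains those expressions for all parameters. The term $D^\times OA\log T$, which appears in their proof but not in their statements, accounts for the difference.

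Finally, take $H=D^2$ and $Q=D\le OA$. The construction then has one ray and at most $20$ labels, so $N\lesssim OA$ even if the machine is treated as unknown. The leading term of Corollary 1 is therefore optimal as a function of $D$, $N$ and $T$, up to its logarithm.

## 6 Conclusion

When the RM-restricted diameter is small, the global geometry of a known machine enters the minimax regret only through additive terms, which (1) identifies up to logarithms. For unknown machines, these terms are absorbed by the cost of learning the machine. We leave open the sharp dependence on the support size, the horizons below $D^4OA$, and whether the same rates are attainable without knowing $D$.

## Appendix A: Proof of Lemma 1

Since the cross-product is communicating and has at least two states, every state has a predecessor. Hence every $q$ lies in some $\mathcal B_s$, which gives the first claim.

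Now let $s=(q,o)$ and $q'\in\mathcal B_s$. From any state of $\{q\}\times\mathcal O$, go to $s$, take one step into $\mathcal B_s\times\mathcal O$, and then go to the desired state of $\{q'\}\times\mathcal O$. This takes at most $2D+1\le3D$ steps in expectation.

For the reverse direction, choose $\tilde s=(q,\tilde o)$ with $\tilde o\ne o$. Since $\theta(s,\tilde s)\le D$, some successor $s''\in\mathcal B_s\times\mathcal O$ of $s$ satisfies $\theta(s'',\tilde s)\le D$. From $\{q'\}\times\mathcal O$, go to $s''$, then to $\tilde s$, then to the desired state. This takes at most $3D$ steps in expectation.

The bound on $D^\times$ follows by moving along a path in $G$. ∎

## Appendix B: Properties of Fares, Plans and Tours

### B.1 Proof of Lemma 2

We use the standard drift criterion. If $f\ge0$ decreases in expectation by at least $c>0$ at every step outside $U$, then the expected hitting time of $U$ is at most $f/c$.

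**Navigation.** Let $U\neq\emptyset$, and suppose that the warm-up estimates of all rows used outside $U$ are accurate. Outside $U$, the kernels $\hat p_0$ and $p$ then differ by at most $1/(4D)$ in total variation. For $U'\supseteq U$, let $f_{U'}$ and $\hat f_{U'}$ be the least expected hitting times of $U'$ under $p$ and $\hat p_0$.

Since $f_{U'}(s)\le\theta(s,s')+f_{U'}(s')$, the function $f_{U'}$ varies by at most $D$ on each $\mathcal B_s\times\mathcal O$. Its optimal policy therefore has drift at most $-3/4$ under $\hat p_0$, so $\hat f_{U'}\le\frac43f_{U'}$. Taking $U'=U\cup\{s'\}$ gives
$$\hat f_U(s)\le\hat f_{U\cup\{s'\}}(s)+\hat f_U(s')\le\tfrac43\theta(s,s')+\hat f_U(s').$$
Thus $\hat f_U$ varies by at most $4D/3$ on each $\mathcal B_s\times\mathcal O$, and its optimal policy has drift at most $-2/3$ under $p$. The true expected hitting time of this policy is at most
$$\tfrac32\hat f_U\le2f_U.\tag{6}$$
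Taking $U$ to be a singleton proves (ii).

**Duration.** Consider the legs that start before any inaccurate estimate has been produced. Each collects a missing sample, so there are at most $64D^2N\iota$ of them. Let leg $k$ start at $x_k$, have target set $U_k$, and hit it at $y_k$. By (6), the expected total duration is at most $\mathbb E\sum_k(1+2f_{U_k}(x_k))$. The first summand equals $1$, because $U_1=\mathcal S$.

For every leg $k$ but the last, let $\rho_k$ be the least distance in $G$ between the machine state of $y_k$ and that of a later $y_j$. The sets $U_k$ decrease, so $y_j\in U_{k+1}$ for all $j>k$. By Lemma 1,
$$f_{U_{k+1}}(x_{k+1})\le\theta(x_{k+1},y_k)+\min_{j>k}\theta(y_k,y_j)\le6D+3D\rho_k.$$

For $1\le\rho\le Q$, the legs with $\rho_k\ge\rho$ have machine states at pairwise distance at least $\rho$. A closed walk of length less than $2Q$ covers $G$, so there are at most $2Q/\rho$ such legs. Summing over $\rho$ gives $\sum_k\rho_k\le2Q(1+\log Q)$, which proves (i). ∎

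### B.2 Proof of Lemma 3

After the last round, set $V=U=F$. In every round, $V_i\le U_i$, because $U_i$ is an average of the expressions minimised in (4). The triangle inequality gives $V_i(x,u)\le d(x,x')+V_i(x',u)$, so $-V_i(\cdot,u)$ is Lipschitz. This holds whatever the size of $F$.

At the minimiser in (4), inequality (2) therefore gives
$$d-r+pV_{i+1}\;\le\;d-r+b+\hat pV_{i+1}\;\le\;d-r+b+\hat pU_{i+1}\;=\;V_i.$$
Taking expectations and summing over the rounds bounds the true expected cost by $V_1\le U_1$. ∎

### B.3 Proof of Lemma 4

For $t\ge512$ we have $8\le J\le2t$. Hence $2t\le J\lambda\le4t$ and $\kappa+1\le\log_2(2t)$. We first analyse the reference plan under $\hat p$.

**Marginals.** Suppose that the input of a $k$-shuffle has the state marginal of $\mu$. Then the cell is uniform and the output has the same marginal. Moreover, given the cell, the output is independent of the past. By induction, the pair played in every round has law $\mu$. Since each lap starts afresh, the sequences of pairs in different laps are independent.

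**Fares.** For $v\in[0,1)$, let $\pi(v)$ be the time at which the closed walk first visits the machine state of the owner of $v$. The function $\pi$ is nondecreasing with values in $[0,2Q]$, so its oscillations over the $k$ cells sum to at most $2Q$. The fare between the owners of $v$ and $v'$ is at most $6D(1+|\pi(v)-\pi(v')|)$. A $k$-shuffle therefore adds at most $6D(1+2Q/k)$ to the expected fare.

For each $j$ with $\ell\le2^j<\lambda$, a lap contains $k/2$ shuffles with parameter $k=\lambda/2^j$. Together they add at most $3Dk+6DQ$. The fare of round $0$ is at most $2D^\times\le6DQ$. The expected total fare of a lap is thus at most
$$\lambda\hat W(\mu)+6D\lambda/\ell+6DQ(\kappa+1).\tag{7}$$

**Counts.** Fix a row $z$. Let $X$ be the number of rounds of a lap that use $z$, and put $\xi:=\mathbb EX=\lambda\mu(z)$. We claim that
$$\mathbb EX^2\le\ell\xi+\kappa\xi^2.\tag{8}$$

Halve the lap repeatedly, down to blocks of $\ell$ rounds. Then $X^2$ is the sum of the squared block counts, plus one term $2X'X''$ for each halving, where $X'$ and $X''$ are the counts of the two halves. The squared block counts sum to at most $\ell X$.

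Two halves of length $2^j$ are separated by a $k$-shuffle with $k=\lambda/2^j$. Its cell $C$ is uniform on $k$ values, and $X'$ and $X''$ are independent given $C$. Therefore
$$\mathbb E[X'X'']=k\sum_c\mathbb E[X'\mathbb I_{\{C=c\}}]\,\mathbb E[X''\mathbb I_{\{C=c\}}]\le k\,\mathbb EX'\,\mathbb EX''=\xi^2/k.$$
There are $k/2$ halvings at this scale, so the scale contributes at most $\xi^2$. There are at most $\kappa$ scales, which proves (8).

The total count $u(z)$ is a sum of $J$ independent copies of $X$, and $t\mu(z)\le J\xi/2$. Since $X\ge0$, we have $\mathbb Ee^{-\eta X}\le\exp(-\eta\xi+\eta^2\mathbb EX^2/2)$ for $\eta\ge0$. If $\xi\ge\ell$, the Chernoff bound and (8) give
$$\mathbb P\big(u(z)\le J\xi/2\big)\le\exp\Big(-\frac{J\xi^2}{8\,\mathbb EX^2}\Big)\le\exp\Big(-\frac{J}{8(\kappa+1)}\Big)\le\frac1t.$$
If $\xi<\ell$, then $t\mu(z)\le J\ell$. In both cases $\mathbb E(t\mu(z)-u(z))_+\le J\ell$, so $\mathbb EF(u)\le7DnJ\ell$.

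**The true process.** By Lemmas 1 and 2, each top-up sample takes at most $6D+1\le7D$ steps in expectation. Each move to the next vertex of the walk takes at most $12D$. Row $z$ needs at most $2+(t\mu(z)-u(z))_+$ further samples. Given $u$, the top-up thus lasts at most $F(u)+14Dn+24DQ$ steps in expectation.

Travel times are at most fares in expectation. By Lemma 3 and (7), the quantity in Lemma 4 is therefore at most
$$J\lambda\big(g^\star-\hat\Gamma(\mu)+\langle\mu,b\rangle\big)+6DJ\big(\lambda/\ell+Q(\kappa+1)\big)+7DnJ\ell+14Dn+24DQ.$$
The first term is at most $16\varepsilon t$. The lemma follows from $\lambda/\ell\le\sqrt{n\lambda}$, $n\ell\le n+2\sqrt{n\lambda}$ and $J\sqrt\lambda\le2\sqrt{Jt}$. ∎

## Appendix C: Regret Analysis

### C.1 Standard Facts

**Bias and gaps.** A communicating MDP has a bias function $h^\star$ satisfying $g^\star+h^\star(s)=\max_a(r+ph^\star)(s,a)$. Its gain $g^\star$ is the maximum of $\langle\mu,r\rangle$ over stationary flows (Puterman, 1994, Chapters 8–9).

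Since $ph^\star(s,a)-h^\star(s)\le1$ for every action, optional stopping gives $h^\star(s')-h^\star(s)\le\theta(s,s')$. Thus $h^\star$ has span at most $D^\times$, and it is Lipschitz when $\hat p_0$ is accurate. Inserting $h^\star$ in (3) shows that $\Gamma\le g^\star$, with equality at an optimal stationary flow.

Define $\Delta_t:=g^\star+h^\star(s_t)-(r+ph^\star)(s_t,a_t)\in[0,1+D^\times]$. Consider any interval of time delimited by stopping times and of finite expected length. Telescoping over it gives
$$\Big|\,\mathbb E\sum_t(g^\star-r_t)-\mathbb E\sum_t\Delta_t\Big|\le D^\times.\tag{9}$$

**Concentration.** The successive outcomes of a row may be taken to be an i.i.d. sequence. Weissman et al. (2003) show that the empirical law of $m$ draws from a law on $K$ points has total variation error above $y$ with probability at most $2^Ke^{-2my^2}$. If $n\le T$, a union bound over rows and sample sizes gives
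$$\mathbb P(\text{some estimate from at most }5T\text{ outcomes is inaccurate})\le10T^2e^{-2\iota}\le T^{-2}.\tag{10}$$

### C.2 Proof of Theorem 1

Since $\mathfrak R(T)\le T$, we may assume $T\ge\max\{T_1,Q\}$. For the analysis, let the algorithm run to the end of the first phase with $T_k\ge T$. This covers the first $T$ steps. There are $\lesssim\log T$ phases, each has $T_k\le4T$, and every estimate uses at most $5T$ outcomes.

We show by induction that, while the estimates are accurate,
$$\Pi_k\text{ contains every maximiser of }\Gamma,\qquad\text{and}\qquad\langle\mu,b_k\rangle\le\varepsilon_k\quad\text{for all }\mu\in\Pi_k.\tag{11}$$
This is clear for $k=0$. Suppose that it holds for $k-1$. By (2) and (3), $|\hat\Gamma_{k-1}-\Gamma|\le\varepsilon_{k-1}$ on $\Pi_{k-1}$. Hence no maximiser is eliminated, and
$$\hat\Gamma_{k-1}(\mu_k)\ge g^\star-3\varepsilon_{k-1}.\tag{12}$$

For $\mu\in\Pi_k$, first-order optimality of $\mu_k$ gives
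$$\sum_z\frac{K_z\mu(z)}{m_k(z)}\le\sum_z\frac{K_z\mu(z)}{1+T_k\mu_k(z)}\le\sum_z\frac{K_z\mu_k(z)}{1+T_k\mu_k(z)}\le\frac N{T_k}.$$
By Cauchy–Schwarz and $\sum_z\mu(z)\le2$, we get $\langle\mu,b_k\rangle\le2D\sqrt{2N\iota/T_k}=\varepsilon_k$. This proves (11).

By (11) and (12), Lemma 4 applies with $\varepsilon=\varepsilon_{k-1}$ to each phase that starts while all estimates are accurate. By (9) and $D^\times\le3DQ$, the expected sum of the $\Delta_t$ over that phase is
$$\lesssim D\sqrt{NT_k}\,\log T+D(n+Q)\log^3T.$$

Likewise, by Lemma 2, the warm-up up to its first inaccurate estimate contributes $\lesssim(D^3N+DQ)\log T$. By (10), the steps $t\le T$ after an inaccurate estimate contribute at most $(1+D^\times)/T$.

The $\Delta_t$ are nonnegative, so these contributions together bound $\mathbb E\sum_{t\le T}\Delta_t$. Summing the geometric series and applying (9) once more proves the theorem. ∎

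### C.3 Proof of Theorem 2

**(i)** Here $n=OA$, and we may assume $n\le T$. In an episode with accurate estimates, $(g^\star,h^\star-\min h^\star)$ is feasible. The chosen pair therefore has $g\ge g^\star$, and (2) gives
$$g^\star-r(s_t,a_t)\le2b(s_t,a_t)+ph(s_t,a_t)-h(s_t).$$
In any other episode, this inequality fails by at most $1+H$ per step. By (10), such steps contribute at most $(1+H)/T$ in expectation.

The terms $ph(s_t,a_t)-h(s_{t+1})$ have mean zero. The terms $h(s_{t+1})-h(s_t)$ sum to at most $H$ in each episode. Every completed episode uses a new row or doubles a count, so there are $\lesssim n\log T$ episodes. At the $j$-th use of row $z$ we have $m(z)\ge j/2$, so Cauchy–Schwarz gives $\sum_tb(s_t,a_t)\lesssim D\sqrt{NT\iota}$. This proves (i).

**(ii)** We may assume $T\ge T_1$. Then $T_k\le\max\{T_1,4(D^2N)^{1/3}T^{2/3}\}\le4T$.

The environment alone has diameter at most $D$. This follows from Lemma 1, because a policy can simulate the machine. The preceding analysis therefore applies to the exploration stage, with $Q=1$ and zero rewards. By Lemmas 2 and 4, and since $D\sqrt{nT_j}\le T_j$, the expected duration of this stage, stopped at the first inaccurate estimate, is
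$$\lesssim T_k\log T+D^3N\log^4T.$$
Each of these steps adds at most $1$ to the regret. By (10), the steps after an inaccurate estimate add at most $1/T$.

Suppose now that all estimates are accurate. With zero rewards, every stationary flow of the environment maximises $\Gamma$. By (11), the environment with reward $b_k\in[0,1/2]$ therefore has optimal gain at most $\varepsilon_k$. Its bias has span at most $D$, so every policy satisfies
$$\mathbb E\sum_{t\le T}b_k(o_t,a_t)\le T\varepsilon_k+D.$$

The committed plan is computed by backward induction, so $U_i=V_i$ and the plan is its own rollout. Let $\pi^\star$ be greedy for $h^\star$. Choosing $(x,\pi^\star(x))$ in (4) and using (2) gives
$$V_i(x)\le(2b_k-r+pV_{i+1})(x,\pi^\star(x)).$$
Consequently, $V_1\le-Tg^\star+D^\times+2T\varepsilon_k+2D$.

By Lemmas 2 and 3, the expected sum of $g^\star-r_t$ over the whole plan is at most $D^\times+2T\varepsilon_k+2D$. Restricting to the steps $t\le T$ adds at most $2D^\times$, by (9) and $\Delta_t\ge0$. Finally, $T\varepsilon_k\le\sqrt{8\iota}\,(D^2N)^{1/3}T^{2/3}$, which proves (ii). ∎

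## Appendix D: Regret Lower Bound

We prove Theorem 3. Set
$$I=\lfloor O/5\rfloor,\quad w=\lfloor D/30\rfloor,\quad m=\lfloor H/(3D)\rfloor,\quad\nu=I(A-4),\quad R=\min\{\nu,\lfloor Q/(3m)\rfloor\}.$$
By (5), we have $w\ge4$, $2^w\ge I$, $m\ge2w$, $\nu\ge12$ and $R\ge1$. With $\Lambda:=w(m-1)$,
$$w\asymp D,\qquad\nu\asymp OA,\qquad\Lambda\asymp H,\qquad R\Lambda\asymp\min\{H\cdot OA,\;DQ\}.\tag{13}$$

### D.1 Construction

**The environment.** An observation $(i,y)$ consists of an *index* $i\in\mathbb Z_I$ and a *signal* $y\in\{0,\uparrow,\downarrow,+,-\}$. The actions behave as follows, whatever the current signal.

- Two *shift* actions lead to $(2i,0)$ and $(2i+1,0)$. Any index can be reached by $w$ shifts.
- The action *out* leads to $(i,\uparrow)$ with probability $1/w$, and otherwise to $(i,0)$.
- The action *in* leads to $(i,\downarrow)$ with probability $1/w$, and otherwise to $(i,0)$.
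- Each of the other $A-4$ actions $a$ *tosses the coin* $j=(i,a)$. This leads to $(i,\pm)$ with probability $(1\pm\beta_j)/2$.

There are $\nu$ coins. In the instance $M_0$, all of them are fair. In $M_{j,\beta}$, coin $j$ has bias $\beta\in[0,1/(2w)]$ and the others are fair. Every row has at most two outcomes.

**The machine.** The machine states form a star with a centre and $R$ rays. Each ray has nodes at depths $1,\dots,m+2w$, so there are at most $3Rm\le Q$ states. A node is *active* if its depth lies strictly between $m$ and $m+2w$.

Distribute the coins evenly among the rays, so that each ray owns between $1$ and $2\nu/R$ coins. The label records the current signal and the type of the action. For a toss, it also records the ray that owns the coin. There are at most $5(R+3)$ labels.

The machine moves as follows.

- On $\uparrow$, it moves one edge outward unless it is at a tip. From the centre, it moves only if the current action is a toss, and then it enters the ray of that coin.
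- On $\downarrow$, it moves one edge inward unless it is at the centre.
- On $+$ or $-$, it moves one edge outward or inward, respectively, if it is at an active node.
- In all other cases, it stays where it is.

Call the resulting node $x_t:=q_{t+1}$ the *position* at step $t$. A toss is *at home* if the position is an active node on the ray of the coin.

The reward is $1/2$ for a toss at home, $1$ for the action *in* at a position of depth greater than $m$, and $0$ otherwise. Transitions and rewards are deterministic functions of $(q_t,\sigma_t)$. The initial state is the centre with observation $(0,0)$.

### D.2 Characterization of the MDPRM

**Diameters.** Call a state *quiet* if its signal is $0$. From any state, one shift leads to a quiet state and moves the machine by at most one edge.

From a quiet state, a quiet state at any neighbouring node can be reached in expected time at most $2w+2\le3w$. Away from the centre, repeat *out* or *in* until the arrow appears, and then shift. From the centre, first set the index to that of a coin of the desired ray. Then repeat *out* until $\uparrow$ appears, toss that coin, and shift.

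From a quiet state, any observation at the same node can be reached in expected time at most $20w$. First set the index. For an arrow, repeat *out* or *in*. For a sign, toss a coin, which succeeds with probability at least $1/4$. After a failure, shift and return to the node. Each attempt takes at most $4w+2\le5w$ steps in expectation.

It follows that $\theta(s,s')\le3w\rho+24w$, where $\rho$ is the distance between the two nodes. Any two nodes of a set $\mathcal B_s$ are at distance at most $2$. Hence
$$D_s\le30w\le D,\qquad D^\times\le6w(m+2w)+24w\le18wm\le H.$$
All the instances therefore belong to $\mathfrak M_2$.

**Shaped rewards.** Let $\phi_t:=\frac w2(\mathrm{depth}(x_t)-m)_+$. This is determined by $s_t$, since the current action affects the position only at depths $0$ and $1$. Define
$$\tilde r_t:=r_t+\mathbb E[\phi_{t+1}-\phi_t\mid s_t,a_t].$$
Its values are as follows.

| Action | Position | $\tilde r_t$ |
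|---|---|---|
| out | depth in $[m,m+2w)$ | $1/2$ |
| in | depth greater than $m$ | $1/2$ |
| toss of coin $j$ | active, on the ray of $j$ | $1/2+w\beta_j/2$ |
| toss of coin $j$ | active, on another ray | $w\beta_j/2\le1/4$ |
| all other cases | | $0$ |

Since $\phi_1=0\le\phi_{T+1}$, every algorithm satisfies $\mathbb E\sum_{t\le T}r_t\le\mathbb E\sum_{t\le T}\tilde r_t$. Since $\phi$ is bounded, $r$ and $\tilde r$ give the same gain to every policy.

**The optimal gain.** In $M_{j,\beta}$, go to depth $m+w$ on the ray of $j$, with the index of $j$. Toss $j$ until the position is no longer active, return to depth $m+w$ using *out* or *in*, and repeat.

Let $S$ be the displacement from depth $m+w$. Each toss increases $S^2$ by $1+2\beta S\le2$ in expectation, and the tossing stops when $S^2=w^2$. A cycle therefore contains at least $w^2/2$ tosses in expectation. The return takes $w^2$ steps in expectation, each with $\tilde r_t=1/2$. In the long run, at least a third of the steps are tosses, so
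$$g^\star\ge\tfrac12+\tfrac{w\beta}6.$$

Let $N_j$ be the number of tosses of $j$ at home. Let $Y$ be the number of steps that have a position of depth less than $m$ or are tosses away from home. Write $\mathbb E_0$ and $\mathbb E_{j,\beta}$ for expectations in the two kinds of instance. The table gives
$$\mathbb E_0\,\mathfrak R(T)\ge\tfrac12\,\mathbb E_0Y,\qquad\mathbb E_{j,\beta}\,\mathfrak R(T)\ge\tfrac{w\beta}2\big(\tfrac T3-\mathbb E_{j,\beta}N_j\big).\tag{14}$$

### D.3 The Final Lower Bound

Fix an algorithm, and let $\varrho$ be the supremum of its expected regret over all these instances. By (14),
$$\mathbb E_0Y\le2\varrho,\qquad\text{and}\qquad\varrho\ge w\beta T/12\quad\text{whenever }\mathbb E_{j,\beta}N_j\le T/6.\tag{15}$$

Consider the laws under $M_0$ and $M_{j,\beta}$ of the history up to a bounded stopping time. By the chain rule, their relative entropy equals the expected number of tosses of $j$ under $M_0$, multiplied by $-\frac12\log(1-\beta^2)\le\beta^2$. We use this together with Pinsker's inequality.

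**Step 1: the statistical term.** Under $M_0$, some coin $j$ is tossed at most $T/\nu$ times in expectation. Take $\beta=\min\{\frac1{2w},\frac1{12}\sqrt{\nu/T}\}$. Then
$$\mathbb E_{j,\beta}N_j\le T/\nu+T\beta\sqrt{T/(2\nu)}\le T/6.$$
By (15),
$$\varrho\gtrsim\min\{T,\;w\sqrt{\nu T}\}.\tag{16}$$

**Step 2: the first journey.** Say that a ray is *reached* if some position $x_t$ with $t\le T$ has depth $m$ on it. Reaching a ray requires $m-1$ successful *out* actions at positions of depth less than $m$ on that ray. Every such attempt is counted by $Y$ and succeeds with probability $1/w$. Therefore
$$\mathbb E_0[\text{number of rays reached}]\le\frac{\mathbb E_0Y}{w(m-1)}\le\frac{2\varrho}\Lambda.\tag{17}$$
If no ray is reached, then $Y=T$. Hence $2\varrho\ge T(1-2\varrho/\Lambda)$, which gives
$$\varrho\ge\tfrac14\min\{T,\Lambda\}.\tag{18}$$

**Step 3: the travel term.** Let $F_j$ be the event that the ray of coin $j$ is reached. Let $N'_j$ count the tosses of $j$ before this happens, or up to time $T$ if it never happens. These tosses are away from home, so $\sum_jN'_j\le Y$.

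By (17), the average of $\mathbb P_0(F_j)$ over the coins is at most $4\varrho/(R\Lambda)$. By Markov's inequality, some coin $j$ satisfies both
$$\mathbb P_0(F_j)\le\frac{12\varrho}{R\Lambda}\qquad\text{and}\qquad\mathbb E_0N'_j\le\frac{6\varrho}\nu.$$

Suppose that $\varrho\le R\Lambda/144$, and take $\beta=\min\{\frac1{2w},\frac1{12}\sqrt{\nu/(3\varrho)}\}$. The event $F_j$ is determined by the history stopped when the ray of $j$ is reached, or at time $T$. Thus
$$\mathbb P_{j,\beta}(F_j)\le\mathbb P_0(F_j)+\beta\sqrt{3\varrho/\nu}\le\tfrac16.$$
Since $N_j=0$ outside $F_j$, we get $\mathbb E_{j,\beta}N_j\le T/6$. By (15), either $\varrho\ge T/24$ or $\varrho^{3/2}\gtrsim w\sqrt\nu\,T$. Including the case $\varrho>R\Lambda/144$, we conclude that
$$\varrho\gtrsim\min\big\{T,\;R\Lambda,\;(w^2\nu)^{1/3}T^{2/3}\big\}.\tag{19}$$

Adding (16), (18) and (19), and substituting (13), gives $\varrho\gtrsim\Psi$. Some instance has expected regret at least $\varrho/2$, which proves Theorem 3. ∎
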